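# A Sharp Karlin–Rubin Theorem for Decentralized Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Several sensors make observations that are independent given a real parameter, and each sends one of $D$ symbols to a fusion center. The distributions at each sensor are mutually absolutely continuous and have a monotone likelihood ratio. We show that any such system for testing a one-sided hypothesis can be replaced by threshold quantizers with at most $2D-1$ levels and a monotone, possibly randomized, fusion rule, without raising the error probability at any parameter value. The bound holds for any number of sensors and is exact: with three sensors, threshold quantizers with $2D-2$ levels can be worse by an arbitrarily large factor. For monotone decision problems with $r+1$ actions, the exact worst-case number of levels is $2r(D-1)+1$. The bound $2D-1$ also covers the detection of nonnegative signals, arbitrarily dependent across sensors, in independent noises with positive log-concave densities.**

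## I. INTRODUCTION

Consider $N$ sensors, each of which observes a real random variable and reports one of $D$ symbols to a fusion center. For two simple hypotheses and conditionally independent observations, the form of an optimal system is known: each sensor compares its likelihood ratio with $D-1$ thresholds. This line of work begins with Tenney and Sandell [9]. Tsitsiklis [10] explained the result through the extreme points of the set of quantized distributions, and obtained it for the Neyman–Pearson criterion and for Ali–Silvey distances [1].

The strength of a signal is seldom known, so the hypotheses are usually composite. For a single unquantized observation with a monotone likelihood ratio, this causes no difficulty. By the theorem of Karlin and Rubin [8], every test of $\theta\le\theta_1$ against $\theta>\theta_1$ is matched by a threshold test at all values of $\theta$ simultaneously. The same holds for decision problems with several ordered actions. We ask whether a sensor network obeys such a theorem.

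The theory for simple hypotheses does not answer this question. Averaging over an unknown parameter makes the observations dependent given the hypothesis. With dependent observations, optimal design is NP-hard in general [11], and single thresholds can be suboptimal even in Gaussian problems [12]. One may instead regard each parameter value as a separate hypothesis, as in [10, Section V], but the resulting quantization cells need not be intervals.

We show that the literal network version of the Karlin–Rubin theorem is false, and that one extra bit per sensor restores it for testing. Every quantizer with $D$ levels can be replaced by a threshold quantizer with $2D-1$ levels. The thresholds depend only on that quantizer and on the distribution of that sensor's observation at the boundary between the hypotheses. They do not depend on the other sensors, the fusion rule, the prior, or the alternatives. We also determine the exact number of levels for any finite number of ordered actions.

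The closest earlier results known to us need additional structure. Chen, Chen, and Varshney [4] obtain optimal single-threshold quantizers in a hidden-variable model with monotone likelihood ratios, assuming a monotone fusion rule. Blumrosen and Feldman [3], working in mechanism design, prove that threshold strategies are optimal for multilinear objectives. We assume neither. The difficulty is that an unrestricted fusion rule may rank the symbols of one sensor differently according to what the others report, and Section VI shows that this can be very useful.

### Summary of the paper

Section II gives the model. Section III constructs the thresholds for one sensor, by reduction to a combinatorial lemma that is proved in the Appendix. Section IV contains the decentralized Karlin–Rubin theorem. Section V treats dependent observations and Ali–Silvey distances. Section VI shows that the number of levels cannot be reduced.

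## II. QUANTIZERS AND MONOTONE FAMILIES

Sensor $i$ observes a random variable $Y_i$ with values in a Borel subset of $\mathbb R$. A *quantizer with $D$ levels* is a possibly randomized mapping $\gamma$ from the observation to $\{1,\dots,D\}$. It is described by the measurable functions

$$\kappa_d(y)=\Pr(\gamma(Y)=d\mid Y=y).$$

We take $D\ge2$, and different sensors randomize independently.

*Definition 2.1:* A *threshold quantizer* is a quantizer that is a nondecreasing function of $(Y,\xi)$ in the lexicographic order, where $\xi$ is uniform on $[0,1]$ and independent of $Y$.

Its cells are consecutive intervals, and $\xi$ only breaks ties. When the likelihood ratio increases with $Y$, it is a monotone likelihood-ratio quantizer in the sense of [10].

The fusion center receives $U=(\gamma_1(Y_1),\dots,\gamma_N(Y_N))$ and selects an action $A\in\{0,\dots,r\}$. A *fusion rule* is specified by the functions

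$$f_j(u)=\Pr(A\ge j\mid U=u),\qquad 1\ge f_1\ge\dots\ge f_r\ge0. \tag{2.1}$$

The quantizers and the fusion rule form a *strategy*. A strategy is *monotone* if all its quantizers are threshold quantizers and every $f_j$ is nondecreasing. Monotonicity in several variables always means monotonicity in each variable.

*Definition 2.2:* For distributions on the line, we write $\mu\preceq\mu'$ if they are mutually absolutely continuous and $d\mu'/d\mu$ has a nondecreasing version. A family $\{P_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R$, is an *MLR family* if $P_\theta\preceq P_{\theta'}$ whenever $\theta<\theta'$.

### Reduction to the Unit Interval

Let $F$ be the distribution function of $\mu$, and put

$$X=F(Y-)+\xi\,[F(Y)-F(Y-)].$$

Under $\mu$, the variable $X$ is uniform and $Y=F^{-1}(X)$ almost surely. If $Y$ has density $g$ with respect to $\mu$, then $X$ has density $g\circ F^{-1}$.

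Nondecreasing functions of $Y$ are nondecreasing functions of $X$. Every quantizer of $Y$ is a quantizer of $X$, and every threshold quantizer of $X$ is a threshold quantizer of $Y$. When constructing thresholds, we may therefore assume that each observation lies in $[0,1]$ and that all distributions equivalent to $\mu$ have positive densities.

## III. THRESHOLDS FOR A SINGLE QUANTIZER

Let $X$ be uniform on $[0,1]$, and fix a quantizer $\gamma$ with $D$ levels. For $S\subset\{1,\dots,D\}$ and $x\in[0,1]$, define

$$u(S,x)=\Pr(X\le x,\ \gamma(X)\notin S),\qquad v(S,x)=\Pr(X>x,\ \gamma(X)\in S).$$

These are the probabilities of the two errors made when $\gamma(X)\in S$ is read as $X\le x$. Let

$$J(S,x)=[\,x-u(S,x),\ x+v(S,x)\,].$$

A point $t$ lies in $J(S,x)$ exactly when reading $X\le t$ as $X\le x$ makes neither error more probable. The next result says that a few thresholds serve all $S$ and $x$ at once.

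*Proposition 3.1:* There is a set $T\subset(0,1)$ with at most $2D-2$ elements such that $T\cup\{0,1\}$ meets every interval $J(S,x)$.

The proof uses a combinatorial notion.

*Definition 3.1:* A *weighted word* is a finite sequence of letters, where the letter in position $k$ has a color $d_k$ and a weight $w_k$, and the weights are distinct. The word is *separating* if

$$l\le k<l',\quad w_l\ge w_k,\quad w_{l'}\ge w_{k+1}\qquad\Longrightarrow\qquad d_l\ne d_{l'}. \tag{3.1}$$

*Lemma 3.1:* A separating word with at most $D$ colors has at most $2D-1$ letters.

The lemma is proved in the Appendix. Its bound equals the Davenport–Schinzel bound [5] for words with no equal neighbors and no subsequence $abab$. That result does not apply here: $aPbQaRb$ is separating if $P,Q,R$ are its three heaviest letters.

*Proof of Proposition 3.1:* Let $\mathcal J$ be the family of those intervals $J(S,x)$ that are contained in $(0,1)$. Suppose that $J(S_1,x_1),\dots,J(S_m,x_m)\in\mathcal J$ are disjoint and listed from left to right. We first show that $m\le 2D-2$.

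Set $x_0=0$, $S_0=\emptyset$, $x_{m+1}=1$, and $S_{m+1}=\{1,\dots,D\}$. The corresponding intervals are $\{0\}$ and $\{1\}$. Disjointness gives

$$x_{k+1}-x_k-v(S_k,x_k)-u(S_{k+1},x_{k+1})>0,\qquad k=0,\dots,m.$$

With $z_{ld}=\int_{x_l}^{x_{l+1}}\kappa_d(x)\,dx\ge0$, this reads

$$\sum_{l=0}^m\sum_{d=1}^D z_{ld}\Big(\mathbf 1[l=k]-\mathbf 1[l\ge k,\ d\in S_k]-\mathbf 1[l\le k,\ d\notin S_{k+1}]\Big)>0. \tag{3.2}$$

Each $z_{ld}$ has a positive coefficient in at most one of these inequalities. As in the substitution theorem for Leontief systems [6], this lets us select a single color for each $l$.

Let $R$ be a nonempty subset of $\{0,\dots,m\}$, and add (3.2) over $k\in R$. Some $z_{ld}$ has a positive coefficient in the sum. That coefficient is $\mathbf 1[l\in R]$ minus a nonnegative integer. Hence $l\in R$ and the integer is zero. Thus, for every $k\in R$,

$$k\le l\ \Rightarrow\ d\notin S_k,\qquad\qquad k\ge l\ \Rightarrow\ d\in S_{k+1}. \tag{3.3}$$

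Start with $R=\{0,\dots,m\}$. Choose such a pair $(l,d)$, give position $l$ the color $d_l=d$ and the weight $w_l=|R|$, remove $l$ from $R$, and repeat. In the resulting word, (3.3) holds with $d=d_l$ whenever $w_l\ge w_k$.

Now suppose that $l,k,l'$ satisfy the hypotheses of (3.1). The second implication in (3.3) gives $d_l\in S_{k+1}$. The first, applied to $k+1$ and $l'$, gives $d_{l'}\notin S_{k+1}$. The word is therefore separating, and Lemma 3.1 yields $m+1\le2D-1$.

Next, take any finite subfamily of $\mathcal J$. Select its smallest right endpoint, discard the intervals containing that point, and repeat. The intervals that supply the selected points are disjoint, so at most $2D-2$ points are selected, and they meet the whole subfamily.

For each $J\in\mathcal J$, the vectors in $[0,1]^{2D-2}$ with a coordinate in $J$ form a closed set. We have shown that these sets have the finite intersection property. By compactness, they have a common element. Its coordinates in $(0,1)$ form the required set $T$. Q.E.D.

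### Rearrangement of Tests

A *$\gamma$-test* is a function $\phi=\sum_d c_d\kappa_d$ with all $c_d\in[0,1]$.

A finite set $T\subset(0,1)$ divides $[0,1]$ into cells. A *ramp on $T$* is a function that equals some constant in $[0,1]$ on one cell, equals $0$ to the left of that cell, and equals $1$ to its right. Ramps on $T$ are totally ordered. Under any distribution with a positive density, each number in $[0,1]$ is the mean of exactly one ramp, and a larger mean corresponds to a larger ramp.

*Proposition 3.2:* Let $\mu$ have a positive density on $[0,1]$, and let $\gamma$ have $D$ levels. There is a set $T$ of at most $2D-2$ points with the following property. If $T'\supset T$ is finite, $\phi$ is a $\gamma$-test, and $\phi^*$ is the ramp on $T'$ with the same $\mu$-mean as $\phi$, then

$$\int g\,\phi^*\,d\mu\ \ge\ \int g\,\phi\,d\mu \tag{3.4}$$

for every integrable nondecreasing $g$.

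*Proof:* After an increasing change of variable, $\mu$ is uniform. Take $T$ from Proposition 3.1. Since the two means agree, we may write

$$\Delta(x)=\int_0^x(\phi-\phi^*)=\int_x^1(\phi^*-\phi).$$

It is enough to prove $\Delta\ge0$, because (3.4) then follows by integrating over the level sets of $g$.

Let $[p,q]$ be the distinguished cell of $\phi^*$. The first expression for $\Delta$ is nonnegative when $x\le p$, and the second is nonnegative when $x\ge q$. For $p<x<q$, put $a=x-p$ and $b=q-x$, and define

$$H(\psi)=\frac1a\int_0^x\psi+\frac1b\int_x^1(1-\psi).$$

The interval $(p,q)$ contains no point of $T\cup\{0,1\}$. By Proposition 3.1, every $S$ therefore satisfies $u(S,x)\ge a$ or $v(S,x)\ge b$. Hence

$$H\Big(\sum_{d\notin S}\kappa_d\Big)=\frac{u(S,x)}a+\frac{v(S,x)}b\ge1.$$

Every $\gamma$-test is a convex combination of these functions, so $H(\phi)\ge1$. On the other hand, $H(\phi^*)=1$. Subtracting gives $(1/a+1/b)\Delta(x)\ge0$. Q.E.D.

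It is instructive to compare this with [10, Proposition 3.1]. There, the distribution $\alpha$ of the message under one hypothesis is held fixed, and each ordering of the $D$ symbols gives an extremal likelihood-ratio quantizer. To serve all orderings at once, one could place a threshold at every subset sum of $\alpha$. This takes up to $2^D-1$ levels. Proposition 3.2 reduces the number to $2D-1$ by using the positions of the original cells as well as their probabilities.

## IV. THE DECENTRALIZED KARLIN–RUBIN THEOREM

We first prove a statement that involves no parameter.

*Proposition 4.1:* For each sensor $i$, let distributions $\mu_i^1\preceq\dots\preceq\mu_i^r$ and a quantizer $\gamma_i$ with $D_i$ levels be given. Put $\mu^j=\mu_1^j\times\dots\times\mu_N^j$.

There are threshold quantizers $\gamma_i^*$ with at most $2r(D_i-1)+1$ levels, where $\gamma_i^*$ depends only on $\gamma_i$ and $\mu_i^1,\dots,\mu_i^r$, with the following property. For every fusion rule for $(\gamma_i)$, with action $A$, there is a monotone strategy using $(\gamma_i^*)$, with action $A^*$, such that

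$$E_{\mu^j}\big[G(Y)\mathbf 1(A^*\ge j)\big]\ \ge\ E_{\mu^j}\big[G(Y)\mathbf 1(A\ge j)\big] \tag{4.1}$$

for every $j$ and every nondecreasing $\mu^j$-integrable function $G$ of $Y=(Y_1,\dots,Y_N)$.

*Proof:* We use the reduction of Section II. Apply Proposition 3.2 to $\gamma_i$ under each $\mu_i^j$, and let $T_i$ be the union of the $r$ resulting sets. Let $\gamma_i^*$ report the cell of $T_i$ that contains the observation. It has at most $2r(D_i-1)+1$ levels.

Write $R_i^j\phi$ for the ramp on $T_i$ with the same $\mu_i^j$-mean as $\phi$. Suppose that $\phi$ is either a $\gamma_i$-test or a $\gamma_i^*$-test. Then

$$\int g\,R_i^j\phi\,d\mu_i^j\ \ge\ \int g\,\phi\,d\mu_i^j \tag{4.2}$$

for every integrable nondecreasing $g$. For a $\gamma_i$-test, this is Proposition 3.2. For a $\gamma_i^*$-test, it holds because $R_i^j\phi-\phi$ has mean zero, is nonpositive up to some point, and is nonnegative afterwards. In the latter case, (4.2) is strict if $g$ is strictly increasing and $\phi$ is not a ramp.

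If moreover $\phi\ge\phi'\ge0$ and $j<r$, then (4.2) with $g=d\mu_i^{j+1}/d\mu_i^j$ gives

$$\int R_i^j\phi\,d\mu_i^{j+1}\ge\int\phi\,d\mu_i^{j+1}\ge\int\phi'\,d\mu_i^{j+1}=\int R_i^{j+1}\phi'\,d\mu_i^{j+1}.$$

Since ramps are ordered by their means,

$$R_i^j\phi\ \ge\ R_i^{j+1}\phi'. \tag{4.3}$$

We now describe an *update at sensor $i$*. Fix the messages $u_{-i}$ of the other sensors. Let $\phi_j(y_i)$ be the current probability of an action at least $j$, given $u_{-i}$ and $Y_i=y_i$. Let sensor $i$ use $\gamma_i^*$, and define the new $f_j(\cdot,u_{-i})$ by the values of $R_i^j\phi_j$ on the cells of $T_i$. Do this for every $u_{-i}$.

By (4.3), the new functions satisfy (2.1), so they form a fusion rule. Condition on the observations and messages of the other sensors, and apply (4.2) to $y_i\mapsto G(y)$. Since $\mu^j$ is a product measure, the update decreases none of the expectations in (4.1). Updating sensors $1,\dots,N$ in turn gives a fusion rule for $(\gamma_i^*)$ that satisfies (4.1).

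It remains to make the fusion rule monotone. The fusion rules for $(\gamma_i^*)$ that satisfy all the inequalities (4.1) form a nonempty compact subset of a finite-dimensional cube. Choose one that maximizes

$$\sum_{j=1}^r E_{\mu^j}\big[(Y_1+\dots+Y_N)\,\mathbf 1(A^*\ge j)\big].$$

A further update at sensor $i$ keeps the rule in this set. All message vectors have positive probability, so the update strictly increases the objective unless every $f_j(\cdot,u_{-i})$ is a ramp. The maximizer is therefore nondecreasing in every message. Q.E.D.

Following [8], call a real-valued loss $L(\theta,a)$ *monotone with cut points* $\theta_1\le\dots\le\theta_r$ in $\Theta$ if, for each $j$,

$$L(\theta,j)-L(\theta,j-1)\ \begin{cases}\ge0,&\theta<\theta_j,\\ \le0,&\theta>\theta_j.\end{cases} \tag{4.4}$$

One-sided testing is the case $r=1$. We can now state the main result.

*Proposition 4.2:* Suppose that $Y_1,\dots,Y_N$ are independent given $\theta$ and that the distributions of each $Y_i$ form an MLR family. Fix cut points $\theta_1\le\dots\le\theta_r$ in $\Theta$. For every strategy in which sensor $i$ has $D_i$ levels, there is a monotone strategy in which it has at most $2r(D_i-1)+1$ levels and

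$$E_\theta L(\theta,A^*)\le E_\theta L(\theta,A)$$

for every $\theta\in\Theta$ and every monotone loss with these cut points.

*Proof:* Apply Proposition 4.1 with $\mu^j=P_{\theta_j}$, the joint distribution at $\theta_j$, and put

$$\delta_j(\theta)=P_\theta(A^*\ge j)-P_\theta(A\ge j).$$

The density $dP_\theta/dP_{\theta_j}$ is nondecreasing when $\theta\ge\theta_j$ and nonincreasing when $\theta\le\theta_j$. Take $G$ to be this density or its negative. Then $\delta_j(\theta)\ge0$ in the first case and $\delta_j(\theta)\le0$ in the second. In particular, $\delta_j(\theta_j)=0$. By (4.4),

$$E_\theta L(\theta,A^*)-E_\theta L(\theta,A)=\sum_{j=1}^r\big[L(\theta,j)-L(\theta,j-1)\big]\delta_j(\theta)\le0.$$

Q.E.D.

Because the comparison holds at each $\theta$, one replacement serves the Bayesian, minimax, and Neyman–Pearson formulations together.

## V. DEPENDENT OBSERVATIONS AND ALI–SILVEY DISTANCES

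Proposition 4.1 needs independence only under the reference measures. Fix a product distribution $\mu$ of $Y$. Let $\mathcal P_-$ and $\mathcal P_+$ be the sets of distributions that have a nonincreasing and a nondecreasing density with respect to $\mu$, respectively. Both sets contain $\mu$, and their members need not be product measures.

*Proposition 5.1:* Given quantizers with $D_1,\dots,D_N$ levels, there are threshold quantizers with at most $2D_1-1,\dots,2D_N-1$ levels such that the following hold.

a) Every two-action fusion rule for the original quantizers has a monotone counterpart for the new ones such that $Q(A^*=1)\le Q(A=1)$ for all $Q\in\mathcal P_-$, and $Q(A^*=1)\ge Q(A=1)$ for all $Q\in\mathcal P_+$.

b) For every $Q_-\in\mathcal P_-$ and $Q_+\in\mathcal P_+$, the replacement does not decrease any Ali–Silvey distance between the two distributions of the message vector.

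*Proof:* Part a) is Proposition 4.1 with $r=1$ and $G=\pm\,dQ/d\mu$.

For b), we use Blackwell's theorem for two hypotheses [2]. If every test in one experiment is matched in both error probabilities by a test in a second experiment, then the first is obtained from the second by a Markov kernel. By a), this applies to the original and the new message vectors. Markov kernels do not increase Ali–Silvey distances [1]. Q.E.D.

### Examples

*A Target of Unknown Position and Strength:* Let $Y_i=s_i+W_i$, where the $W_i$ are independent with positive log-concave densities $p_i$. We test $s=0$ against nonzero vectors $s\ge0$. For each such $s$, the likelihood ratio $\prod_i p_i(y_i-s_i)/p_i(y_i)$ is nondecreasing.

Consequently, any system with $b$-bit messages is matched by a single monotone system with $(b+1)$-bit messages. The new system has the same false alarm probability and at least the same detection probability at every $s\ge0$. Averaging over $s$ gives the same conclusion for any random nonnegative signal that is independent of the noise, whatever the dependence among its components.

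*Design by Enumeration:* Consider Bayesian testing of $Q_-\in\mathcal P_-$ against $Q_+\in\mathcal P_+$, where each observation takes at most $n$ values. By averaging, the tie-breaking variables of a threshold strategy can be fixed without increasing the Bayes risk. One can therefore examine at most $n^{(2D-2)N}$ choices of deterministic thresholds, each with its Bayes fusion rule. For fixed $N$ and $D$, this finds in polynomial time a system with at most $2D-1$ levels per sensor that is as good as every system with $D$ levels.

## VI. THE NUMBER OF LEVELS IS EXACT

*Proposition 6.1:* Let $D\ge2$, $r\ge1$, and $C>0$. There is a problem satisfying the assumptions of Proposition 4.2, with $r+2$ sensors, $4r$ parameter values, a monotone loss, and a prior, for which the following hold.

a) Some strategy with at most $D$ levels at every sensor has Bayes risk $\rho>0$.

b) Every strategy in which sensor 1 uses a threshold quantizer with at most $2r(D-1)$ levels has Bayes risk at least $C\rho$. This remains true if the other observations are sent unquantized and all parties share randomness.

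*Proof:* Put $n=D-1$ and let $0<\epsilon<1/2$. Constants below may depend on $n$ and $r$, but not on $\epsilon$. We allow zero probabilities until the last step, and until then read the MLR property as

$$p_\theta(y)\,p_{\theta'}(y')\ge p_\theta(y')\,p_{\theta'}(y),\qquad \theta<\theta',\quad y<y'.$$

*The model for $r=1$.* Let $\Theta=\{1,2,3,4\}$. The correct action is $0$ for $\theta\le2$ and $1$ for $\theta\ge3$, and an error costs $1$. The three sensors observe integers $x\in\{-n,\dots,n\}$ and $y,z\in\{0,\dots,n\}$.

Put $a_0=1$ and $a_y=\epsilon^{n+y-1}$ for $y\ge1$. The prior and the conditional distributions are proportional to the following weights.

| $\theta$ | prior | sensor 1 | sensor 2 | sensor 3 |
|---|---|---|---|---|
| 1 | $1$ | $\epsilon^{n+x}$ | $a_y$ | $\mathbf 1[z=0]$ |
| 2 | $\epsilon^n$ | $\epsilon^{\lvert x\rvert}$ | $a_y$ | $\epsilon^{\max(z-1,0)}$ |
| 3 | $\epsilon^n$ | $\epsilon^{\lvert x\rvert}$ | $\epsilon^{n-y}$ | $\epsilon^{\max(z-1,0)}$ |
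| 4 | $1$ | $\epsilon^{n-x}$ | $\epsilon^{n-y}$ | $\epsilon^{n-z}\,\mathbf 1[z\ge1]$ |

Comparison of the rows shows that each sensor has the MLR property. All normalizing sums lie between $1$ and $3$. The probability of $(\theta,x,y,z)$ is therefore within a constant factor of the product of the four entries, which we call its *mass*.

*A strategy with $D$ levels.* The sensors send $|x|$, $y$, and $z$. The fusion center distinguishes four cases.

1. If $y=z=0$, it chooses $0$. Here $\theta=4$ is impossible, and $\theta=3$ has mass at most $\epsilon^{2n}$.

2. If $y,z\ge1$, it chooses $1$. Here $\theta=1$ is impossible, and $\theta=2$ has mass at most $\epsilon^{2n}$.

3. If $y=0$ and $z\ge1$, it puts $c=n+1-z$ and chooses $1$ exactly when $|x|\ge c$. Here $\theta=1$ is impossible, and $\theta=3$ has mass at most $\epsilon^{2n}$. The remaining masses are
$$\epsilon^{2n+|x|-c}\quad(\theta=2),\qquad \epsilon^{2n-1+c-x}\quad(\theta=4). \tag{6.1}$$

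4. If $y\ge1$ and $z=0$, it puts $c=y$ and chooses $0$ exactly when $|x|\ge c$. Here $\theta=4$ is impossible, and $\theta=2$ has mass at most $\epsilon^{2n}$. The remaining masses are
$$\epsilon^{2n-1+c+x}\quad(\theta=1),\qquad \epsilon^{2n+|x|-c}\quad(\theta=3). \tag{6.2}$$

Every outcome that leads to an error has mass at most $\epsilon^{2n}$. The risk is thus $O(\epsilon^{2n})$.

*Threshold strategies.* In (6.1), the outcomes $(\theta,x)=(2,c-1)$ and $(4,c)$ both have mass $\epsilon^{2n-1}$. In (6.2), the same is true of $(1,-c)$ and $(3,1-c)$. As $c$ ranges over $1,\dots,n$, these cover all $2n$ pairs of adjacent values of $x$. Hence, for each adjacent pair, some $(y,z)$ makes the two values carry mass $\epsilon^{2n-1}$ with opposite correct actions.

Add to each observation an independent variable that is uniform on $(-1/2,1/2)$. This preserves the MLR property, and the preceding strategy can still be used after rounding. The first observation now ranges over an interval of length $2n+1$, made of $2n+1$ unit intervals.

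A threshold quantizer with at most $2n$ levels has a cell of length at least $1+1/(2n)$ in this range. That cell contains a length of at least $1/(4n)$ from each of two adjacent unit intervals. Consider the event that the first observation lies in this cell and the other two round to the corresponding $(y,z)$. Given this event, the input of the fusion center has the same distribution under the two parameter values concerned. The risk is therefore at least $c_0\epsilon^{2n-1}$, for a constant $c_0>0$. Averaging extends this bound to shared randomness.

*General $r$.* Take $r$ equally likely copies of the model, with parameters $(j,\theta)$ ordered lexicographically. In copy $j$, shift the three observations by $(2n+1)j$. Let the correct action be $j-1$ for $\theta\le2$ and $j$ for $\theta\ge3$. The loss is the distance to the correct action, which is monotone with cut points $(j,2)$.

Add $r-1$ sensors that observe $\mathbf 1[j>k]$, $k=1,\dots,r-1$, with the same kind of uniform noise. All sensors have the MLR property, since the ranges of different copies are ordered.

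The added sensors reveal $j$ with binary messages. Each of the first three can read the shift from its own observation and remove it. Thus $D$ levels still achieve risk $O(\epsilon^{2n})$.

A threshold quantizer with at most $2rn$ levels has at most $2rn-1$ thresholds. It therefore divides the range of some copy into at most $2n$ cells. The lower bound $c_0\epsilon^{2n-1}$ persists, with a smaller constant. Fix $\epsilon$ so that the ratio of the lower bound to the upper bound exceeds $2C$.

*Positive densities.* Finally, add independent Gaussian noise of variance $\sigma^2$ to every observation. The Gaussian kernel is totally positive of order two, so composition with it preserves the MLR property [7]. All densities are now positive, and hence so is the risk of the $D$-level strategy. As $\sigma\to0$, the distributions converge in total variation to the previous ones, so the risks converge uniformly over all strategies. A sufficiently small $\sigma$ gives the result. Q.E.D.

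*Remarks:*

1) The fusion rule in the example reads a large $|x|$ as evidence for one action in case 3 and for the other in case 4. Such a reversal is essential. Suppose that $r=1$ and that the fusion rule is already monotone. Replace each quantizer by the threshold quantizer with the same message distribution at the cut point. Each event $\{\gamma_i(Y_i)\ge d\}$ then becomes an upper interval of the same probability, and (4.1) holds with no extra levels. This is the situation treated in [4].

2) For testing with two sensors that have $D$ levels each, threshold quantizers with $D+1$ and $D$ levels suffice. For each message of sensor 2, replace the test applied to sensor 1 by the upper interval of the same probability. This uses at most $D$ thresholds. The sets of messages of sensor 2 that lead to action $1$ are now nested, so the same operation at sensor 2 uses at most $D-1$ thresholds. When $D\ge3$, three sensors are therefore the fewest for which $2D-1$ levels can be necessary.

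3) Proposition 6.1 is a worst-case statement, and its sensors are not identical. We have not determined whether extra levels are ever needed for identical Gaussian sensors with a common unknown mean. Two-sided hypotheses, and networks in which sensors hear one another, are also outside the present results.

## APPENDIX

We prove Lemma 3.1 by building the word from its heaviest letter to its lightest and following a potential.

A word of length $K$ has $K+1$ *gaps*, including the two at its ends. We use the following terms.

- A color *crosses* a gap if it occurs on both sides of it.
- A gap is *open* if, for every color crossing it, all letters of that color on the left are strictly lighter than the gap's left neighbor, and all those on the right are strictly lighter than its right neighbor. Otherwise it is *closed*. Uncrossed gaps are open.
- The uncrossed gaps cut the word into *components*. Each color lies in a single component.
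- The *peak* of a color is the largest weight of its letters. For a component $B$, let $m(B)$ be the smallest peak among its colors.
- Each component has a left end and a right end, counted separately even if it has only one letter. An end of $B$ is *ready* if the letter at that end has weight greater than $m(B)$.

Define

$$\Phi=K-2\,\#\{\text{colors used}\}+\#\{\text{open gaps}\}+\#\{\text{ready ends}\}.$$

We show that $\Phi\le1$ for every nonempty separating word. The two outer gaps are always open, so this gives $K\le2D-1$. A one-letter word has $\Phi=1$.

**Removing the lightest letter.** Take a separating word with at least two letters, and delete its lightest letter $e$. Let $g$ be the gap left in its place.

Suppose that a color crosses $g$ in the shorter word. It has letters heavier than $e$ on both sides. Apply (3.1) to the two gaps next to $e$ in the original word. It follows that the letters of this color on the left are lighter than the left neighbor of $g$, and those on the right are lighter than the right neighbor. Hence $g$ is open. In particular, (3.1) holds at $g$. It continues to hold at the other gaps, so the shorter word is separating.

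Applying (3.1) with $l=k$ equal to the position of $e$ gives one more fact:

$(\ast)$ Every letter to the right of $e$ that has the color of $e$ is lighter than the right neighbor of $e$.

By induction, it suffices to show that inserting $e$ into the open gap $g$ does not increase $\Phi$. Two observations will be used throughout. A closed gap stays closed. Also, since $e$ is the lightest letter, each of the two new gaps next to it is open if and only if it is uncrossed.

**Case 1: the color of $e$ is new.** The first two terms of $\Phi$ together decrease by $1$.

If $g$ was uncrossed, it is replaced by two open gaps, and $e$ forms a component with no ready end. The total change is zero.

If $g$ was crossed, it is replaced by two closed gaps, which lowers $\Phi$ by another $1$. The component containing $g$ gains at most two ready ends. The total change is at most zero.

**Case 2: the color $d$ of $e$ is already present.** The first two terms of $\Phi$ together increase by $1$. No peak changes. Let $M$ be the peak of $d$.

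By symmetry, assume that the component containing $d$ does not lie entirely to the left of $g$. Let $B_1,\dots,B_s$ be consecutive components of the shorter word, where $B_1$ contains the right neighbor of $g$ and $B_s$ contains $d$. The insertion merges these components and $e$ into one component $B$. It leaves the others unchanged.

Let $h$ be the index that minimizes $m(B_h)$. Then

$$m(B)=m(B_h)\le m(B_s)\le M.$$

We claim that each $j\in\{h,s\}$ with $j\ge2$ causes a loss of one unit. The gap just before $B_j$ was open. It is now crossed by $d$, and the heaviest letter of color $d$ lies on its right. If the first letter of $B_j$ has weight at most $M$, that gap closes. Otherwise, the left end of $B_j$ was ready, and it ceases to be an end. This proves the claim, and the losses for different $j$ are distinct.

The right end of $B$ is the former right end of $B_s$, so it can become newly ready only if $h\ne s$. Two subcases remain.

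*The gap $g$ was uncrossed.* Exactly one of the two new gaps is open, so they contribute the same amount as $g$ did. The left end of $B$ is $e$, which is not ready. Including the increase in the first two terms, the total gain is at most

$$1+\mathbf 1[h\ne s]=|\{h,s\}|.$$

All earlier letters of color $d$ lie to the right of $g$. By $(\ast)$, the first letter of $B_1$ has weight greater than $M$. Thus, if $1\in\{h,s\}$, the left end of $B_1$ was ready, and that unit is lost. Together with the claim, this gives a total loss of at least $|\{h,s\}|$.

*The gap $g$ was crossed.* Both new gaps are closed, so the loss of $g$ cancels the increase in the first two terms. The left end of $B$ is the former left end of $B_1$, and it can become newly ready only if $h\ne1$. The remaining gain is at most

$$\mathbf 1[h\ne1]+\mathbf 1[h\ne s]=|\{h,s\}\setminus\{1\}|.$$

By the claim, the remaining loss is at least this large.

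In every case, $\Phi$ does not increase. Q.E.D.
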